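# Utility Boundary of Dataset Distillation Revisited: A Short Proof of the Scaling and Coverage Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataset distillation replaces a training set by $k$ synthetic points. Luo and Xu (2025) bound the resulting change in risk, uniformly over a family of contractive training configurations, by a floor plus $O(\sqrt{\mathcal H/k})$, where $\mathcal H$ is the covering entropy of the family. Their proof uses uniform convergence over the parameter space. We prove the bound from one recursion and McDiarmid's inequality, by measuring sampling error only along a fixed reference trajectory. The constants are explicit, and no assumption on Rademacher complexity is needed. The accompanying lower bound is false as stated, and we give a counterexample. We replace it by an explicit worst-case instance, which shows that at any fixed small error the required $k$ does grow linearly in $\mathcal H$.

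## 1 Introduction

*Dataset distillation* (Wang et al., 2018) looks for a small synthetic dataset that trains models about as well as a large real one. Common methods match gradients (Zhao et al., 2021), feature distributions (Zhao & Bilen, 2023) or training trajectories (Cazenavette et al., 2022). A useful distilled set should also survive a change of optimizer, architecture or augmentation.

Luo and Xu (2025), cited below as [LX], quantify the price of this robustness. Their main bound [LX, Theorem 5.1] controls the risk gap over a whole family of training configurations. It contains their single-configuration *scaling law* and yields their *coverage law*. Its proof bounds the error of the empirical update at every parameter value. This calls for symmetrization, an assumed rate for Rademacher complexities and a localized Bernstein inequality, followed by test-sample and mutual-information estimates.

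Contraction makes uniformity in the parameter unnecessary. We compare both training runs with a reference run that does not depend on the sample being analyzed. Contraction handles the distance to the reference run, so the empirical update is evaluated only at fixed points. There it is an average of independent bounded vectors. Amir et al. (2022) used such a reference run for convex gradient descent; Appendix B discusses this and other earlier work.

Our contributions are as follows.

- *Short proof.* Two elementary lemmas give the single-configuration, uniform and prior-averaged bounds together (Theorems 4.2 and 5.1).
- *Stronger conclusion.* The constants are free of the dimension and the training horizon, and the test-sample term disappears. In the sampling model used by the original proof, so does the mutual-information term.
- *Corrected lower bound.* We refute [LX, Theorem 5.2] as stated and prove a worst-case version (Proposition 5.3 and Theorem 5.4).

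## 2 Preliminaries and Problem Setup

**Dataset distillation.** The real dataset $\mathcal D_\tau$ has $n$ points and the distilled dataset $\mathcal D_s$ has $k$ points, in a data space $\mathcal Z$. Their empirical probability measures are $\hat\mu_\tau$ and $\hat\mu_s$. The test risk is $R_\nu(\theta)=\mathbb E_\nu\,\ell(\theta;z)$. Unmarked norms are Euclidean, logarithms are natural unless marked, and all maps are measurable.

**Sampling models.** The theorem statements in [LX] leave the source of randomness implicit. Their proofs treat $\mathcal D_s$ as an i.i.d. sample from a law $\mu_s$. They compare $\mu_s$ with the population law in some places (Appendix D there) and with $\hat\mu_\tau$ in others (Appendix A there). We cover both readings, and write $q$ for the law used in the comparison.

- **Population model**, $q=\mu_\tau$. The real points are i.i.d. from a fixed law $\mu_\tau$. Conditionally on a possibly random law $\mu_s$, the distilled points are i.i.d. from $\mu_s$. The dependence between $(\mu_s,\mathcal D_s)$ and $\mathcal D_\tau$ is arbitrary.
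- **Empirical model**, $q=\hat\mu_\tau$. The real dataset is arbitrary, and one of the following holds.
  - (E1) The law $\mu_s$ is a function of $\mathcal D_\tau$, and the distilled points are i.i.d. from $\mu_s$ given $\mathcal D_\tau$.
  - (E2) The law $\mu_s$ is fixed, and $\mathcal D_s$ has marginal law $\mu_s^{\otimes k}$ with arbitrary dependence on $\mathcal D_\tau$.

## 3 The Configuration–Dynamics–Error Framework Along One Path

**Space of configurations.** A configuration $a\in\mathcal A$ has a feasible set $\Gamma_a\subseteq\mathbb R^d$, a preconditioner $P_a$ and a per-sample update $g_a$. Put

$$
f_a(\theta;z)=P_a(\theta)g_a(\theta;z),\qquad F_a^\mu(\theta)=\mathbb E_\mu f_a(\theta;z),\qquad \Phi_a^\mu(\theta)=\theta-\eta F_a^\mu(\theta).
$$

Training on a law $\mu$ iterates $\Phi_a^\mu$ and stays in $\Gamma_a$, as in [LX, Section 3]. The runs on $\hat\mu_s$ and $\hat\mu_\tau$ are $\theta_t^{(s,a)}$ and $\theta_t^{(\tau,a)}$. They start at fixed points $\theta_0^{(s)}$ and $\theta_0^{(\tau)}$, shared by all configurations, with difference $\delta_0$. We want to bound the risk gap

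$$
G_a=\big|R_\nu(\theta_T^{(s,a)})-R_\nu(\theta_T^{(\tau,a)})\big|.
$$

**Diversity.** Let

$$
d_{\mathcal A}(a,a')=\sup_{\theta\in\Gamma_a\cap\Gamma_{a'}}\big\|F_a^{\hat\mu_\tau}(\theta)-F_{a'}^{\hat\mu_\tau}(\theta)\big\|.
$$

Take $N$ *centers* in $\mathcal A$ such that each configuration is within distance $r\ge0$ of one of them, and put $\mathcal H=\log N$. A minimal cover gives $\mathcal H=\mathcal H_{\rm cov}(\mathcal A,r)$. In the population model the centers are nonrandom, as the union bound in [LX, Step D.1.2] also requires. In the empirical model they may depend on $\mathcal D_\tau$.

**Alignment.** The matching discrepancy of [LX] is

$$
\Delta_a(\mu,\mu')=\sup_{\theta\in\Gamma_a}\big\|F_a^\mu(\theta)-F_a^{\mu'}(\theta)\big\|.
$$

**Stability.** For a center $c$, define the *reference run* by $\bar\theta_0^c=\theta_0^{(\tau)}$ and $\bar\theta^c_{t+1}=\Phi_c^q(\bar\theta^c_t)$. With $\rho\in(0,1)$ the contraction rate below, define the *path discrepancy*

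$$
W_c(\mu,\mu')=(1-\rho)\sum_{t=0}^{T-1}\rho^{T-1-t}\,\big\|F_c^\mu(\bar\theta^c_t)-F_c^{\mu'}(\bar\theta^c_t)\big\|. \tag{1}
$$

It satisfies the triangle inequality. Its weights sum to at most $1$, so $W_c\le\Delta_c$. We apply concentration to the average $W_c$, and never to the supremum $\Delta_c$.

## 4 Single-Configuration Bound

We use the following part of [LX, Assumption 4.1], in the form spelled out in the proofs of their Lemmas C.1 and C.2.

**Assumption 4.1 (Regularity).** For every $a\in\mathcal A$, the following hold on $\Gamma_a$:

1. $\|f_a(\theta;z)\|\le B$ for all $z$.
2. $R_\nu$ is $L_R$-Lipschitz.
3. $\Phi_a^\mu$ is $\rho$-Lipschitz for $\mu\in\{\hat\mu_s,\hat\mu_\tau\}$.

We write $C=\eta L_R/(1-\rho)$.

**Definition 4.1 (Matching floor).** Put $\Delta_a^\star=\Delta_a(\mu_s,q)$.

This is the role of $\Delta_a^\star$ in the original proof [LX, Steps C.4.1 and D.1.2]. The main text of [LX] defines it as an infimum over $k$-point measures. The two agree when $\mu_s$ attains the infimum. Otherwise the bound can fail with the infimum in place of Definition 4.1 (Appendix D.5).

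**Theorem 4.2 (Scaling law).** *Fix a configuration $a$ satisfying Assumption 4.1, and let $\varepsilon\in(0,1)$. In the population model, with probability at least $1-\varepsilon$,*

$$
G_a\le L_R\rho^T\|\delta_0\|+C\Delta_a^\star+CB\Big(1+\sqrt{2\log(2/\varepsilon)}\Big)\Big(\frac1{\sqrt k}+\frac1{\sqrt n}\Big).
$$

*Remark 4.3.* This is [LX, Theorem 4.2] with an explicit fluctuation term and without the test and information terms. It is the case $\mathcal A=\{a\}$ of the next theorem.

## 5 Coverage-Aware Bounds

To pass from the centers to the whole family, we need the first inequality of [LX, Assumption 5.1] and the common domain of [LX, Assumption D.1].

**Assumption 5.1 (Transfer).** The runs $\theta_t^{(s,a)}$ and $\theta_t^{(\tau,a)}$ lie in a set $\Gamma\subseteq\bigcap_a\Gamma_a$. For all $a,a'\in\mathcal A$, $\theta\in\Gamma$ and $\mu\in\{\hat\mu_s,\hat\mu_\tau\}$,

$$
\|F_a^\mu(\theta)-F_{a'}^\mu(\theta)\|\le L_{\rm conf}\,d_{\mathcal A}(a,a').
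$$

**Theorem 5.1 (Uniform cross-configuration bound).** *Let Assumptions 4.1 and 5.1 hold, let $\varepsilon\in(0,1)$, and put*

$$
\epsilon_{\rm bound}=L_R\rho^T\|\delta_0\|+C\sup_{a\in\mathcal A}\Delta_a^\star+2CL_{\rm conf}\,r,
\qquad b(u)=B\Big(1+\sqrt{2(\mathcal H+u)}\Big).
$$

*(a) In the population model, with probability at least $1-\varepsilon$,*

$$
\sup_{a\in\mathcal A}G_a\le\epsilon_{\rm bound}+C\,b\big(\log(2/\varepsilon)\big)\Big(\frac1{\sqrt k}+\frac1{\sqrt n}\Big).
$$

*(b) In the empirical model, with probability at least $1-\varepsilon$,*

$$
\sup_{a\in\mathcal A}G_a\le\epsilon_{\rm bound}+\frac{C\,b(u)}{\sqrt k},
\qquad
u=\begin{cases}\log(1/\varepsilon)&\text{in (E1)},\\[2pt] \big(I(\mathcal D_s;\mathcal D_\tau)+\log2\big)/\varepsilon&\text{in (E2)}.\end{cases}
$$

*(c) For an arbitrary $\mathcal D_s$ with no sampling structure, both bounds hold with $\mu_s:=\hat\mu_s$ and with the $1/\sqrt k$ term deleted.*

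*On the same events, the bounds hold for $\mathbb E_{a\sim\Pi}G_a$, simultaneously for all priors $\Pi$ on $\mathcal A$.*

The proof consists of Lemmas C.1 and C.2 and Appendix D.1.

*Remark 5.2 (Recovering the original statement).* In [LX] one has $k\le n$. Part (a) then gives their uniform bound with $C_{\rm cov}=2C\,b(\log(2/\varepsilon))$. For $N\ge2$ and fixed $\varepsilon$, this is $O(\sqrt{\mathcal H})$. It also gives their prior-averaged bound, with coefficient $A_1=0$ on the term $\mathcal H/k$.

Our floor keeps three terms of theirs and drops the rest. The term in $r$ is not displayed in their theorem, but is absorbed into the floor in their Step D.1.3. Their correction $O(\sqrt{I(\mathcal D_s;\mathcal D_\tau)/k})$ appears only in (E2). Appendix D.5 shows that the conventions taken from their proof cannot simply be dropped.

We turn to optimality. The lower bound [LX, Theorem 5.2] assumes regularity, a $\gamma$-separated family of $M$ configurations, and *identifiability*:

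$$
\|F_a^{\hat\mu_\tau}(\theta)-F_{a'}^{\hat\mu_\tau}(\theta)\|\ge\lambda\,d_{\mathcal A}(a,a')\quad\text{for all }\theta\in\Gamma .
$$

It asserts that for every distillation algorithm, some prior makes the expected gap at least a nonnegative floor plus $c_{\rm lb}\gamma\lambda\sqrt{(\log M)/k}$, with $c_{\rm lb}>0$ universal.

**Proposition 5.3 (The stated lower bound fails).** *For every $M\ge2$ there is a family satisfying these hypotheses with $\gamma=\sqrt2$ and $\lambda=1$, and an algorithm that achieves $G_a=0$ for all $a$ and all $k\ge1$.*

The rate does hold for a suitably chosen family.

**Theorem 5.4 (Worst-case coverage lower bound).** *Let $k\ge1$ and $M\ge(4k)^8$. There are a data space, a real dataset and a $\sqrt2$-separated family of $M$ configurations satisfying identifiability and Assumptions 4.1 and 5.1, with*

$$
\lambda=L_R=C=1,\qquad B=2\sqrt2,\qquad L_{\rm conf}=\sqrt3,\qquad \delta_0=0,
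$$

*such that for every $T\ge1$ and every probability measure $\hat\mu_s$ with at most $k$ atoms,*

$$
\max_aG_a\ge\frac1{10}\min\Big\{1,\sqrt{\frac{\log M}{k}}\Big\}.
$$

**Corollary 5.5 (Coverage law).**

*(i) In Theorem 5.1(a), let $\mu_s$ be fixed, $k\le n$ and $\epsilon_0>\epsilon_{\rm bound}$. If $k\ge\big(C_{\rm cov}/(\epsilon_0-\epsilon_{\rm bound})\big)^2$, then $\sup_aG_a\le\epsilon_0$ with probability at least $1-\varepsilon$.*

*(ii) Consider all instances with $M$ configurations that satisfy both assumptions with $\delta_0=0$, $C\le1$ and $B\le2\sqrt2$. Let $K$ be the least integer such that each has a distilled set of at most $K$ points with $\max_aG_a\le\epsilon_0$. For fixed $\epsilon_0\in(0,1/10)$ and all large $M$,*

$$
\frac{\log M}{200\,\epsilon_0^2}\le K\le\frac{17\log M}{\epsilon_0^2}.
$$

These three results are proved in Appendices D.2–D.4.

## 6 Conclusion and Limitations

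The scaling law and the coverage upper bound follow from contraction and the concentration of one weighted average per center. The entropy $\mathcal H$ enters only through a union bound, and this cost is unavoidable in the worst case.

**Limitations.** The lower bound of [LX] cannot be proved as stated. Our replacement concerns a particular family and assumes $M\ge(4k)^8$. This range suffices for the coverage law at fixed error, and we claim no lower bound outside it. Like the original argument, ours requires a contractive update map. We do not treat the comparison of surrogate objectives in [LX, Section 6].

## A Notation

| Here | In [LX] | Meaning |
|---|---|---|
| $B$ | $\kappa_{\max}B_g$ | Bound on a preconditioned update |
| $\rho$ | $\rho_{\max}$ | Contraction rate |
| $C$ | $\eta/C_{2,\min}$ | Factor converting update error to risk |
| $\gamma$ | $\rho$ in their Theorem 5.2 | Packing radius |

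The proofs in [LX] remove $P_a$ from the discrepancy and multiply by a bound $\kappa_a\ge\|P_a\|$. We keep $P_a$ inside, so our $\Delta_a^\star$ is at most that product.

## B Related Work

**Theory of distillation.** Maalouf et al. (2023) bound the size and error of distilled sets for kernel ridge regression. Kinoshita et al. (2026) study how distilled data encode low-dimensional structure. The framework and the two laws considered here are due to [LX].

**Generalization and stability.** Hardt et al. (2016) and Kozachkov et al. (2022) derive algorithmic stability from contraction. The closest precedent for our argument is Amir et al. (2022, Theorem 3.2), who compare empirical gradient descent with its population trajectory without uniform convergence of gradients. Bounding the norm of an empirical mean by a second moment and McDiarmid's inequality is standard (e.g., Gretton et al., 2012). The data-processing step for (E2) follows Bassily et al. (2018).

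**Sparse approximation.** Althöfer (1994) and Lipton and Young (1994) show by sampling that $O(\epsilon^{-2}\log M)$ atoms approximate $M$ bounded expectations. Klein and Young (2015) prove a support lower bound of this order for random games, in a suitable parameter range. Discrepancy methods can improve on sampling in other regimes (Spencer, 1985; Karnin & Liberty, 2019). Our hard instance combines polynomial sample spaces (Joffe, 1974), the fourth moment method (Berger, 1997), and splitting into blocks as in lower estimates for Rademacher sums (Montgomery-Smith, 1990).

**Connection to this paper.** These tools are known. Our contribution is to show that the single statistic (1) replaces the empirical-process analysis of [LX], and to give a valid lower bound within their framework.

## C Proofs for the Single-Configuration Bound

### C.1 Two lemmas

**Lemma C.1 (Tracking the reference run).** *Let $\mu\in\{\hat\mu_s,\hat\mu_\tau\}$. Suppose $\theta_0,\dots,\theta_T\in\Gamma_c$ satisfy $\|\theta_{t+1}-\Phi_c^\mu(\theta_t)\|\le\eta\beta$ for some $\beta\ge0$. Then*

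$$
\|\theta_T-\bar\theta^c_T\|\le\rho^T\|\theta_0-\bar\theta^c_0\|+\frac{\eta}{1-\rho}\big(\beta+W_c(\mu,q)\big).
$$

*Proof.* Insert $\Phi_c^\mu(\theta_t)$ and $\Phi_c^\mu(\bar\theta_t^c)$ between $\theta_{t+1}$ and $\bar\theta^c_{t+1}=\Phi_c^q(\bar\theta^c_t)$. The triangle inequality and contraction give

$$
\|\theta_{t+1}-\bar\theta^c_{t+1}\|\le\eta\beta+\rho\|\theta_t-\bar\theta^c_t\|+\eta\big\|F_c^\mu(\bar\theta^c_t)-F_c^q(\bar\theta^c_t)\big\|.
$$

Iterate and use (1). ∎

We use McDiarmid's inequality (1989) in the following form. Let $X$ be a function of $j$ independent variables that changes by at most $L$ when one variable changes. Then $\Pr\{X>\mathbb EX+L\sqrt{ju/2}\}\le e^{-u}$ for all $u>0$.

**Lemma C.2 (Concentration along a fixed path).** *Suppose the center $c$ and its reference run are fixed. If $\hat\mu$ is the empirical measure of $j$ i.i.d. draws from $\mu$, then for $u>0$,*

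$$
\Pr\Big\{W_c(\hat\mu,\mu)>B\big(1+\sqrt{2u}\big)/\sqrt j\Big\}\le e^{-u}.
$$

*Proof.* For fixed $\theta$, the vector $F_c^{\hat\mu}(\theta)-F_c^\mu(\theta)$ is an average of $j$ independent centered vectors, each with second moment at most $B^2$. Its second moment is therefore at most $B^2/j$. Cauchy–Schwarz and (1) give $\mathbb EW_c(\hat\mu,\mu)\le B/\sqrt j$.

Changing one draw changes each norm in (1), and hence $W_c$, by at most $2B/j$. Apply McDiarmid's inequality with $L=2B/j$. ∎

### C.2 Proof of Theorem 4.2

Apply Theorem 5.1(a), proved next, with $\mathcal A=\{a\}$, $\Gamma=\Gamma_a$ and $r=\mathcal H=0$. Assumption 5.1 holds trivially. ∎

## D Proofs for the Coverage-Aware Bounds

### D.1 Proof of Theorem 5.1

**Step 1: A deterministic inequality.** Given $a$, choose a center $c$ within distance $r$. By Assumption 5.1, both runs of $a$ satisfy the hypothesis of Lemma C.1 with $\beta=L_{\rm conf}\,r$. Their initial distances from the reference run are $\|\delta_0\|$ and $0$. Add the two bounds, multiply by $L_R$, and use $W_c(\hat\mu_s,q)\le W_c(\hat\mu_s,\mu_s)+\Delta_c^\star$. This gives

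$$
\sup_aG_a\le\epsilon_{\rm bound}+C\max_c\big[W_c(\hat\mu_s,\mu_s)+W_c(\hat\mu_\tau,q)\big]. \tag{2}
$$

**Step 2: The population model.** The centers and reference runs are nonrandom. At each center, apply Lemma C.2 with parameter $\mathcal H+\log(2/\varepsilon)$ to $\mathcal D_\tau$, and also to $\mathcal D_s$ conditionally on $\mu_s$. Each of these $2N$ bounds fails with probability at most $\varepsilon/(2N)$. A union bound, which requires no independence between the datasets, and (2) prove (a).

**Step 3: The remaining cases.** In the empirical model, $W_c(\hat\mu_\tau,q)=0$, and conditioning on $\mathcal D_\tau$ fixes the centers and reference runs. Let

$$
E=\Big\{\max_cW_c(\hat\mu_s,\mu_s)>b(u)/\sqrt k\Big\}.
$$

In (E1), Lemma C.2 and a union bound give $\Pr(E)\le e^{-u}=\varepsilon$.

In (E2), the same argument shows that $E$ has probability $\alpha_0\le e^{-u}$ under the product of the marginal laws of the two datasets. Let $\alpha$ be its true probability. Relative entropy cannot increase on passing to the indicator of $E$, so

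$$
I(\mathcal D_s;\mathcal D_\tau)\ge\alpha\log\frac{\alpha}{\alpha_0}+(1-\alpha)\log\frac{1-\alpha}{1-\alpha_0}\ge\alpha u-\log2 .
$$

Thus $\alpha\le\varepsilon$ when the information is finite; otherwise the claim is vacuous. This proves (b).

For (c), the term $W_c(\hat\mu_s,\mu_s)$ in (2) is zero. Finally, $\mathbb E_{a\sim\Pi}G_a\le\sup_aG_a$ for every prior. ∎

### D.2 Proof of Proposition 5.3

All our examples have the following form. Given uniformly bounded maps $y_a:\mathcal Z\to\mathbb R^d$, let $\Gamma_a=\Gamma$ be a closed ball about $0$ containing their values. Take $P_a$ to be the identity, $g_a(\theta;z)=\theta-y_a(z)$ and $\eta=1/2$. Start both runs at $0$, and let $\ell(\theta;z)$ be the first coordinate of $\theta$.

Then $\Phi_a^\mu(\theta)=(\theta+\mathbb E_\mu y_a)/2$ preserves $\Gamma$, and the loss and updates are bounded. We have $\rho=1/2$ and $L_R=C=1$. The difference $F_a^\mu-F_{a'}^\mu$ does not depend on $\theta$, so identifiability holds with $\lambda=1$. Writing $\varphi_a$ for the first coordinate of $y_a$ and solving the recursion gives

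$$
G_a=(1-2^{-T})\,\big|\mathbb E_{\hat\mu_s}\varphi_a-\mathbb E_{\hat\mu_\tau}\varphi_a\big|. \tag{3}
$$

Now take $\mathcal Z=[0,1]$ and $y_a(z)=(z,e_a)$, where $e_1,\dots,e_M$ is the standard basis of $\mathbb R^M$. Distinct configurations are at distance $\sqrt2$, and Assumption 5.1 holds with $L_{\rm conf}=1$. Output $k$ copies of the mean of $\mathcal D_\tau$. By (3), every $G_a$ is zero. ∎

The argument in [LX] reverses two inequalities. Step D.4.2 infers a small discrepancy from a small risk gap using only the opposite bound. Step D.4.4 treats an upper tail estimate as a necessary condition.

### D.3 Proof of Theorem 5.4

**Step 1: The instance.** Let $h=\lfloor\frac12\log_2M\rfloor$. Since $M\ge2^{16}$, we have $h\ge\frac7{16}\log_2M\ge\frac12\log M$. Let $p$ be the least power of two with $p\ge\max\{2,2k/h\}$. Then

$$
hp\ge2k,\qquad p\le\max\{2,4k/h\}\le4k,\qquad 2^hp^4\le\sqrt M\,(4k)^4\le M. \tag{4}
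$$

Let $\mathcal Z=\{1,\dots,h\}\times\mathbb F_p$, where $\mathbb F_p$ is the field with $p$ elements. The real dataset lists every point of $\mathcal Z$ equally often, so $n$ can be arbitrarily large.

Fix $\chi:\mathbb F_p\to\{\pm1\}$ taking each value $p/2$ times. For $\sigma\in\{\pm1\}^h$ and a polynomial $\pi$ over $\mathbb F_p$ of degree at most $3$, put

$$
\varphi_{\sigma,\pi}(i,x)=\sigma_i\,\chi(\pi(x)).
$$

By (4), we can list all these functions as $\varphi_1,\dots,\varphi_M$, with repetitions if needed. Use the construction of Appendix D.2 with $y_a=(\varphi_a,e_a)$ and $\Gamma$ of radius $\sqrt2$, so that $B=2\sqrt2$. For $a\ne a'$ and every $\mu$, we have $\sqrt2\le\|F_a^\mu-F_{a'}^\mu\|\le\sqrt6$. This gives the separation and $L_{\rm conf}=\sqrt3$.

**Step 2: A small set misses half the mass.** Let $v=\hat\mu_s-\hat\mu_\tau$, with blocks $v_i=v(i,\cdot)\in\mathbb R^p$. At least half of the $hp$ points are not atoms of $\hat\mu_s$, so the negative part of $v$ has mass at least $1/2$. Since $v$ sums to zero, $\|v\|_1\ge1$.

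**Step 3: Some configuration detects this.** Choose the four coefficients of $\pi$ uniformly at random. By interpolation, the values of $\pi$ at any four or fewer distinct points are independent and uniform. Hence $S_i=\sum_xv(i,x)\chi(\pi(x))$ satisfies

$$
\mathbb ES_i^2=\|v_i\|_2^2,\qquad \mathbb ES_i^4\le3\|v_i\|_2^4 .
$$

Hölder's inequality, in the form $\mathbb ES_i^2\le(\mathbb E|S_i|)^{2/3}(\mathbb ES_i^4)^{1/3}$, and Cauchy–Schwarz give

$$
\mathbb E|S_i|\ge\frac{\|v_i\|_2}{\sqrt3}\ge\frac{\|v_i\|_1}{\sqrt{3p}} .
$$

Some $\pi$ therefore has $\sum_i|S_i|\ge1/\sqrt{3p}$. Choose $\sigma$ with $\sigma_iS_i=|S_i|$ for all $i$. By (3) and (4), the corresponding configuration satisfies

$$
G_a\ge\frac1{\sqrt{12p}}\ge\min\Big\{\frac1{\sqrt{24}},\sqrt{\frac{\log M}{96k}}\Big\}\ge\frac1{10}\min\Big\{1,\sqrt{\frac{\log M}k}\Big\}.\qquad∎
$$

### D.4 Proof of Corollary 5.5

Part (i) follows from Theorem 5.1(a) and $1/\sqrt n\le1/\sqrt k$.

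For the upper bound in (ii), apply case (E1) with $\mu_s=\hat\mu_\tau$, all $M$ configurations as centers, $r=0$ and $\varepsilon=1/2$. The floor is zero. A suitable set therefore exists once

$$
k\ge\frac{8\big(1+\sqrt{2\log(2M)}\big)^2}{\epsilon_0^2}=\frac{(16+o(1))\log M}{\epsilon_0^2}.
$$

For the lower bound, let $k=\lfloor(\log M)/(200\epsilon_0^2)\rfloor$. For large $M$ we have $k\ge1$ and $M\ge(4k)^8$. Theorem 5.4 gives a gap of at least $\min\{1/10,\sqrt2\,\epsilon_0\}>\epsilon_0$ for every set of at most $k$ points. Hence $K\ge k+1$. ∎

### D.5 Why the conventions are needed

These examples use (3) with $T\ge1$. They are not needed for the proofs above.

**The floor must refer to the law actually used.** Take one configuration, $\mathcal Z=\{0,1\}$ and $y(z)=z$. Let all real points be $0$ and all distilled points be $1$. The infimum of the discrepancy over $k$-point measures is zero, as is the mutual information. Yet the gap is at least $1/2$ for all $k$ and $n$.

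**Mutual information cannot replace the sampling model.** Take one configuration, $\mu_\tau$ uniform on $\{\pm1\}$ and $y(z)=z$. Let $\mathcal D_s$ be $k$ copies of the first real point. Then $\mathbb E\hat\mu_s=\mu_\tau$ and $I(\mathcal D_s;\mathcal D_\tau)=\log2$. For every $k$, the gap exceeds $1/4$ with probability tending to one as $n\to\infty$. So one cannot take $\mu_s=\mathbb E\hat\mu_s$ for an arbitrary algorithm.

**The floor must contain a term in $r$.** Use the instance of Theorem 5.4 with $\log M\ge k$, and take $r=\sqrt6$ and $\mu_s=\hat\mu_\tau$. One center covers the family. All terms in Theorem 5.1(b) other than $2CL_{\rm conf}r$ are $O(1/\sqrt k)$, while the largest gap is at least $1/10$.

**Data-dependent centers require the empirical floor.** Let $\mathcal Z=\{0,\dots,n^2\}$, let $\mu_\tau$ be uniform on the nonzero points, and let $\mu_s$ be the point mass at $0$. Take one configuration $y_S=\mathbf 1_S$ for each set $S$ of at most $n$ nonzero points. Assumption 5.1 holds with $L_{\rm conf}=1$, and $\Delta_S(\mu_s,\mu_\tau)\le1/n$.

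Since $d_{\mathcal A}(S,S')=|\hat\mu_\tau(S)-\hat\mu_\tau(S')|$, at most $n+1$ data-dependent centers cover the family at every radius. With these centers, $r=1/n$ and $k=\lfloor\sqrt n\rfloor$, the bound in Theorem 5.1(a) would tend to zero. However, the set $S$ of observed real points has $G_S\ge1/2$.
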